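\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lap}{\operatorname{Lap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A one-step contraction proof of mean square consensus\\ for DP-MSR on $(2f+1)$-robust digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of Fiore and Russo on the Differentially Private Mean-Subsequence-Reduced (DP-MSR) algorithm states that, on a $(2f+1)$-robust digraph with at most $f$ Byzantine agents, the other agents reach mean square consensus. We give a short, self-contained proof. It uses one explicit function of the states, which contracts at every step up to the size of the noise. The proof allows arbitrary faulty messages and also gives almost sure convergence and a geometric rate. The original statement contains a second clause, validity in expectation. We prove this clause for $f=0$ and show that, for every $f\ge1$, it is false on every $(2f+1)$-robust digraph. We replace it with a pathwise bound. We also recover the original variance upper bound, for $(3f+1)$-robust graphs and attacks made of a deterministic signal plus independent noise whose variance is at most that of the privacy noise.
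\end{abstract}

\section{Introduction}
Agents that seek agreement over a network may have to cope with neighbors that lie and with observers that try to learn their data. The DP-MSR algorithm of Fiore and Russo \cite{FR} answers both threats: each agent masks its messages with decaying Laplace noise and ignores the extreme values it receives. Their main result \cite[Proposition~1]{FR} asserts that the algorithm is correct on $(2f+1)$-robust digraphs. Our aim is to prove its convergence with as little machinery as possible. We first recall the closest earlier work.

\medskip\noindent{\bf Differential Privacy.}
Consensus with geometrically decaying Laplace noise is due to Huang, Mitra and Dullerud \cite{HMD} and was developed in \cite{NTC}. To accommodate faulty agents, \cite{FR} relies on three results: Vaidya's representation of the trimmed update by stochastic matrices, the ergodicity of the products of those matrices (both from \cite{V}), and a stochastic approximation theorem \cite{H}. A later algorithm for vector states is also analyzed through matrix products \cite{LZ}.

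\medskip\noindent{\bf Resilient Consensus.}
Trimmed averaging goes back to \cite{DL}. Besides the matrix proof, there are two standard convergence proofs for general digraphs without noise. Vaidya, Tseng and Liang \cite{VTL} split the agents at the midpoint of their range, prove that one part propagates to the other, and deduce a contraction over a block of steps. LeBlanc, Zhang, Koutsoukos and Sundaram \cite{LZKS} argue by contradiction. They tune a sequence of thresholds and follow two shrinking sets of nearly extreme agents through time; \cite{T} formalizes this argument. Closest to our setting, Wang and Ishii \cite{WI}, extending \cite{KDI}, carry error terms through the threshold argument by means of three auxiliary sequences, and again obtain a contraction over blocks of steps. Almost sure consensus over noisy channels is studied, for another protocol, in \cite{RPP}.

\subsection{Contributions of the paper}
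Throughout, the graph is $(2f+1)$-robust and at most $f$ agents are faulty.
\begin{description}
\item[(i)] We prove the convergence statement of \cite[Proposition~1]{FR} in full, for arbitrary attacks, and add almost sure convergence and a rate (Theorem~\ref{thm:main}). The whole proof consists of Lemmas~\ref{lem:trim} and~\ref{lem:contract} and the summation of a geometric series. The lemmas compare only two consecutive states. They need no matrices, thresholds, blocks of steps or independence.
\item[(ii)] The remaining clause of that proposition, validity in expectation, cannot be proved as stated: it holds for all attacks if and only if $f=0$ (Proposition~\ref{prop:validity}). Theorem~\ref{thm:main} contains a substitute that holds for every $f$.
\item[(iii)] The accuracy analysis of \cite{FR} uses the same incorrect step as the validity clause. We prove its variance upper bound anew, under $(3f+1)$-robustness and the signal-plus-noise attack model used there (Proposition~\ref{prop:accuracy}). For completeness, we also include the known privacy argument, for faulty agents that use the prescribed Laplace noise.
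\end{description}
Several ingredients are borrowed. Lemma~\ref{lem:trim} is the usual trimming estimate \cite{VTL,LZKS} with an error term. Measuring progress by the total size of two disjoint sets is the idea behind \cite{LZKS} and behind Sarymsakov matrices (see \cite{X}). Geometrically weighted sums of sorted states were used for cut-balanced systems by Hendrickx and Tsitsiklis \cite{HT}. What we have not found elsewhere is the function \eqref{eq:W} and its one-step contraction, which replace the induction over time in the earlier proofs.

\section{Mathematical Preliminaries}
\subsection{Probability theory}
We write $\|X\|_2=(\E X^2)^{1/2}$. The law $\Lap(b)$ has density $\exp(-|x|/b)/(2b)$ and variance $2b^2$. In Section~\ref{sec:accuracy} only, we use the Efron--Stein inequality \cite[Theorem~3.1]{BLM}. Let $X$ be a square integrable function of finitely many independent random vectors, and let $X^{(l)}$ be obtained by replacing the $l$-th vector with an independent copy. Then
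\begin{equation}\label{eq:ES}
\var(X)\le\frac12\sum_l\E\big[(X-X^{(l)})^2\big].
\end{equation}

\subsection{Directed graphs and $r$-robustness}
The agents form the node set $\sV$ of a digraph without self-loops, with $n=|\sV|\ge2$. Agent $i$ receives messages from its $d_i$ in-neighbors. The largest out-degree is $d^{\rm out}_{\max}$.

\begin{definition}[\cite{LZKS}]
A set $A\subseteq\sV$ is \emph{$r$-reachable} if one of its nodes has at least $r$ in-neighbors outside $A$. The graph is \emph{$r$-robust} if, among any two disjoint nonempty sets of nodes, there is an $r$-reachable one.
\end{definition}

If $r\ge2$, the set $\sV\setminus\{i\}$ is not $r$-reachable, so $r$-robustness forces $d_i\ge r$. Thus a $(2f+1)$-robust graph has $n\ge 2f+2$, and $d_i\ge2f+1$ for every agent that has an in-neighbor. Agents without in-neighbors can occur only when $f=0$.

\section{Problem Formulation}
\subsection{Adversary model and resilient consensus}
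An unknown set $\sF$ of $\phi\le f$ agents is faulty. The set of non-faulty agents is $\sH=\sV\setminus\sF$, and $N=n-\phi\ge2$. Each $i\in\sH$ has a state $\theta_i(k)\in\R$, with $\theta_i(0)$ given. At time $k$, a faulty agent $j$ sends a value $\widehat x^{\,i}_j(k)$ to each out-neighbor $i$. Unless we say otherwise, these values are arbitrary real random variables. They need not have moments, and they may depend on all the states and noises.

\begin{definition}
The non-faulty agents reach \emph{mean square consensus} if their states are square integrable and there is a random variable $\theta_\infty$ with $\|\theta_i(k)-\theta_\infty\|_2\to0$ for all $i\in\sH$.
\end{definition}

In \cite{FR}, an algorithm is called \emph{correct} if it meets two conditions. The first, $\|\theta_i(k)-\theta_j(k)\|_2\to0$ for $i,j\in\sH$, follows from mean square consensus. The second is \emph{validity in expectation}:
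\begin{equation}\label{eq:validity}
\min_{j\in\sH}\E\,\theta_j(k)\le\E\,\theta_i(k+1)\le\max_{j\in\sH}\E\,\theta_j(k),\qquad i\in\sH,\ k\ge0.
\end{equation}

\subsection{Accuracy and differential privacy}
The algorithm is \emph{$(p,r)$-accurate} if $\sP\{|\theta_\infty-\E\theta_\infty|\le r\}\ge1-p$. Two initial states are \emph{$\delta$-adjacent} if they differ in at most one coordinate, and there by at most $\delta$. The algorithm is \emph{$\varepsilon$-differentially private} if, for any two such states, the laws $P_1,P_2$ of the entire sequence of messages satisfy $P_1(O)\le \exp(\varepsilon)P_2(O)$ for all Borel sets $O$.

\section{The DP-MSR algorithm}
Fix $c>0$ and $1/2<q<1$, and put $b(k)=cq^k$. In the algorithm of \cite{FR}, each $i\in\sH$ acts as follows at time $k$.
\begin{enumerate}
\item \emph{Transmit phase.} It sends $x_i(k)=\theta_i(k)+\eta_i(k)$, where the variables $\eta_i(k)\sim\Lap(b(k))$ are independent.
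\item \emph{Receive phase.} It sorts the values it receives as $y_1\le\dots\le y_{d_i}$.
\item \emph{Update phase.} It drops $f$ values at each end and averages the rest with its state:
\begin{equation}\label{eq:update}
\theta_i(k+1)=a_i\big(\theta_i(k)+y_{f+1}+\dots+y_{d_i-f}\big),\qquad a_i=\frac1{d_i-2f+1}.
\end{equation}
\end{enumerate}

\section{Properties of the DP-MSR algorithm}
We use the notation
\begin{gather*}
M(k)=\max_{i\in\sH}\theta_i(k),\qquad m(k)=\min_{i\in\sH}\theta_i(k),\qquad D(k)=M(k)-m(k),\\
e(k)=\max_{i\in\sH}|\eta_i(k)|,\qquad a=\min\Big\{\frac12,\ \min_{i\in\sH}a_i\Big\},\qquad \rho=1-\frac{a^{N-1}}2.
\end{gather*}
When a single step is discussed, we omit $k$ and mark time $k+1$ with a prime.

\subsection{Correctness}
The first lemma says that an agent is held back by its own state, and by at least one of any $f+1$ non-faulty in-neighbors. Both lemmas hold for every realization of the noise and of the attack.

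\begin{lemma}\label{lem:trim}
Let $i\in\sH$. Each of the inequalities
\begin{align}
\theta_i'&\le(1-a)M+a\theta_j+e,\label{eq:up}\\
\theta_i'&\ge(1-a)m+a\theta_j-e\label{eq:down}
\end{align}
holds for $j=i$. Each also holds for some $j$ in any set $J$ of $f+1$ non-faulty in-neighbors of $i$.
\end{lemma}

\begin{proof}
At most $f$ received values exceed $M+e$, and these are dropped. So \eqref{eq:update} is an average of numbers not exceeding $M+e$, each with weight at least $a$. Hence \eqref{eq:up} holds as soon as one of these numbers is at most $\theta_j+e$. For $j=i$, take $\theta_i$. Given $J$, let $j$ have the largest state in $J$. Then $f+1$ received values are at most $\theta_j+e$, and we take $y_{f+1}$, which is retained because $d_i\ge2f+1$. Changing all signs gives \eqref{eq:down}.
\end{proof}

The range $D$ need not decrease in one step, so we also measure the gaps between groups of agents. For $2\le s\le N+1$, let
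\[
g_s=\max_{|A|+|B|=s}\Big(\min_{i\in A}\theta_i-\max_{i\in B}\theta_i\Big)_+,
\]
where $A,B$ are nonempty subsets of $\sH$ and $t_+=\max\{t,0\}$. Clearly $0\le g_s\le g_2=D$. Sets that intersect contribute zero, so $g_{N+1}=0$. Define
\begin{equation}\label{eq:W}
W=g_2+ag_3+\dots+a^{N-2}g_N .
\end{equation}
Since $a\le1/2$, we have $D\le W\le2D$.

\begin{lemma}\label{lem:contract}
If the graph is $(2f+1)$-robust, then $W'\le\rho W+4e$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:gap}
g_s'\le(1-a)D+ag_{s+1}+2e,\qquad 2\le s\le N.
\end{equation}
We may assume $g_s'>0$, so that it is attained by disjoint sets $A,B$. One of them is $(2f+1)$-reachable. A change of all signs exchanges their roles, so suppose it is $A$. Then some agent of $A$ has $f+1$ non-faulty in-neighbors outside $A$, and therefore satisfies \eqref{eq:up} with some $j\in\sH\setminus A$. Every agent also satisfies \eqref{eq:up} and \eqref{eq:down} with its own index. Hence
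\[
\min_A\theta'\le(1-a)M+a\min_{A\cup\{j\}}\theta+e,
\qquad
\max_B\theta'\ge(1-a)m+a\max_B\theta-e .
\]
Subtracting proves \eqref{eq:gap}, because $|A\cup\{j\}|+|B|=s+1$.

Now multiply \eqref{eq:gap} by $a^{s-2}$ and sum over $s$. Using $g_2=D$, $g_{N+1}=0$ and $D\ge W/2$, we get
\[
W'\le(1-a^{N-1})D+(W-D)+4e=W-a^{N-1}D+4e\le\rho W+4e.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let the graph be $(2f+1)$-robust, and let at most $f$ agents send arbitrary messages. Under DP-MSR, the non-faulty agents reach mean square consensus. More precisely, their states converge almost surely to a common limit $\theta_\infty$, and
\[
\|\theta_i(k)-\theta_\infty\|_2=O(\gamma^k)\qquad\text{whenever }\max\{\rho,q\}<\gamma<1,
\]
uniformly over attacks. Moreover, for every realization,
\begin{equation}\label{eq:path}
m(k)-e(k)\le\theta_i(k+1)\le M(k)+e(k),\qquad i\in\sH,\ k\ge0.
\end{equation}
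\end{theorem}

\begin{proof}
Since $e(k)^2\le\sum_{i\in\sH}\eta_i(k)^2$, we have $\|e(k)\|_2\le c\sqrt{2N}\,q^k$. By Lemma~\ref{lem:contract},
\[
\|W(k)\|_2\le\rho^kW(0)+4c\sqrt{2N}\sum_{h<k}\rho^{k-1-h}q^h=O(\gamma^k).
\]
Lemma~\ref{lem:trim} with $j=i$ gives \eqref{eq:path}, and hence $|\theta_i(k+1)-\theta_i(k)|\le W(k)+e(k)$. The increments of $\theta_i$ thus have norm $O(\gamma^k)$. Their series converges absolutely in $L^2$, hence almost surely, and its tails have norm $O(\gamma^k)$. The limits of different agents coincide because $|\theta_i(k)-\theta_j(k)|\le W(k)$.
\end{proof}

This completes the proof of convergence. We turn to validity. Iterating \eqref{eq:path} places $\theta_\infty$ within $\sum_k e(k)$ of the interval $[m(0),M(0)]$. As $e(k)$ is the maximum of $N$ independent exponential variables of mean $b(k)$, its mean is $b(k)\sum_{l=1}^N1/l$. Therefore
\begin{equation}\label{eq:bias}
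m(0)-\frac{c(1+\ln N)}{1-q}\le\E\theta_\infty\le M(0)+\frac{c(1+\ln N)}{1-q}.
\end{equation}
We now show that an error term is unavoidable. We need some standard properties of the trimmed mean (compare \cite[Appendix~F]{B}).

\begin{lemma}\label{lem:mono}
{\rm(a)} Raising one value received by agent $i$ by $t\ge0$ raises $\theta_i'$ by an amount in $[0,a_it]$.

{\rm(b)} Let $t\in\R$, and let two executions have the same non-faulty noise from time $k$ on. Suppose that each state at time $k$, and each faulty message from time $k$ on, is in the first execution at least its value in the second plus $t$. Then the same holds for all later states.
\end{lemma}

\begin{proof}
In (a), no $y_l$ decreases and the sum of all the $y_l$ rises by $t$. For (b), the right side of \eqref{eq:update} is nondecreasing in the state and in the received values, and it changes by $t$ when $t$ is added to all of them. Induction on time finishes the proof.
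\end{proof}

\begin{proposition}\label{prop:validity}
Let the graph be $(2f+1)$-robust.
\begin{enumerate}
\item[(i)] If $f=0$, then \eqref{eq:validity} holds.
\item[(ii)] Let $f\ge1$ and let $v$ be any node with an out-neighbor. Suppose that $v$ is the only faulty agent, that it always sends the value $1$, and that all other agents start at $0$. Then $\E\theta_i(1)>0$ for every out-neighbor $i$ of $v$, so \eqref{eq:validity} fails at $k=0$. If all other agents are out-neighbors of $v$, then also $\E\theta_\infty>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $f=0$ nothing is dropped. The update is a fixed convex combination of the states plus centered noise, which gives (i).

For (ii), let $\theta^+$ and $\theta^-$ be the executions in which $v$ always sends $1$ and $-1$, respectively, with the same noise. The update is odd and the noise is symmetric, so $\theta^-$ has the law of $-\theta^+$. Thus
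\[
2\,\E\theta_i^+(1)=\E\Delta_i,\qquad\text{where }\Delta_i=\theta_i^+(1)-\theta_i^-(1),
\]
and $\Delta_i\ge0$ by Lemma~\ref{lem:mono}(a). With positive probability, the noises at time $0$ are distinct and lie in $(-1,1)$. On this event, let $z_1<\dots<z_{d_i-1}$ be the non-faulty values received by an out-neighbor $i$ of $v$. It retains $z_{f+1},\dots,z_{d_i-f}$ in the first execution and $z_f,\dots,z_{d_i-f-1}$ in the second. Hence $\Delta_i=a_i(z_{d_i-f}-z_f)>0$, and $\E\theta_i^+(1)>0$.

If every non-faulty agent is an out-neighbor of $v$, then $t=\min\{2,\min_i\Delta_i\}\ge0$ is positive on the same event. Lemma~\ref{lem:mono}(b) gives $\theta_\infty^+-\theta_\infty^-\ge t$ almost surely, so $2\,\E\theta_\infty^+\ge\E t>0$.
\end{proof}

\begin{remark}
The argument in \cite{FR} treats the sum of the retained noises as centered. It need not be, because the retained set is chosen after the noise has been added. The proof of Theorem~\ref{thm:main} avoids this issue by using only the size of the noise.
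\end{remark}

\subsection{Accuracy}\label{sec:accuracy}
As in the proofs of \cite{FR}, we now restrict the attack to the form
\begin{equation}\label{eq:attack}
\widehat x^{\,i}_j(k)=\widehat\theta^{\,i}_j(k)+\widehat\eta^{\,i}_j(k).
\end{equation}
The signals $\widehat\theta^{\,i}_j(k)$ are deterministic and may depend on the initial state. The noises $\widehat\eta^{\,i}_j(k)$ are centered, with variance at most $2b(k)^2$. We call the noise used by one sender at one time a \emph{block}, and assume that all blocks, faulty or not, are independent. The next bound is the upper bound of \cite[Proposition~2]{FR}.

\begin{proposition}\label{prop:accuracy}
If the graph is $(3f+1)$-robust and the attack is as just described, then
\[
\var(\theta_\infty)\le\frac{c^2(n-f)}{2(1-q^2)}.
\]
Consequently, DP-MSR is $\big(p,\,c\sqrt{(n-f)/(2p(1-q^2))}\big)$-accurate for every $p\in(0,1)$.
\end{proposition}

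\begin{proof}
Every agent that has an in-neighbor has $d_i\ge3f+1$, and so $a_i\le1/(f+2)$. Resample the block of sender $j$ at time $h$. Let $\tau$ be the largest absolute change in its messages to non-faulty agents. By Lemma~\ref{lem:mono}(a), each state at time $h+1$ changes by at most $\tau/(f+2)$. So does each later state, by Lemma~\ref{lem:mono}(b) applied in both directions with $t=-\tau/(f+2)$.

A non-faulty sender uses a single noise, so $\frac12\E\tau^2\le2b(h)^2$. For a faulty sender, bounding the maximum by a sum gives $\frac12\E\tau^2\le2Nb(h)^2$. By \eqref{eq:ES},
\[
\var(\theta_i(k))\le\frac{N(1+\phi)}{(f+2)^2}\cdot\frac{2c^2}{1-q^2}.
\]
Now $(n-f)(1+f)-N(1+\phi)=(f-\phi)(n-1-f-\phi)\ge0$ and $(f+2)^2\ge4(1+f)$. The first factor is therefore at most $(n-f)/4$. Theorem~\ref{thm:main} lets us pass to the limit in $k$, and Chebyshev's inequality gives the accuracy.
\end{proof}

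\begin{remark}
The other two assertions of \cite[Proposition~2]{FR} do not hold as stated. The first is that $\E\theta_\infty$ is a convex combination of the initial states. Proposition~\ref{prop:validity}(ii) refutes this for $f\ge1$ on the complete graph with $6f+1$ nodes. That graph is $(3f+1)$-robust, since one of any two disjoint sets has at most $3f$ nodes. The second is a positive lower bound on $\var(\theta_\infty)$. It fails for $f=0$ on the two-node graph $1\to2$, where $\theta_\infty=\theta_1(0)$. We make no claim about this lower bound when $f\ge1$.
\end{remark}

\subsection{Differential privacy}
The privacy bound of \cite[Proposition~4]{FR} does not depend on validity. The argument below is that of \cite{HMD,NTC,FR}, written in terms of the density of the messages.

\begin{proposition}
Suppose that every non-faulty agent has an in-neighbor, which is automatic for $f\ge1$. Let the attack have the form \eqref{eq:attack}, with all noises independent and of law $\Lap(b(k))$. Suppose that the signals $\widehat\theta^{\,i}_j(k)$ for any two $\delta$-adjacent initial states differ by at most $\bar\delta\lambda^k$, where $0\le\lambda<q$. Then DP-MSR is $\varepsilon$-differentially private with
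\[
\varepsilon=\frac{2q\delta}{c(2q-1)}+\frac{\phi\,d^{\rm out}_{\max}\,\bar\delta\,q}{c(q-\lambda)}.
\]
\end{proposition}

\begin{proof}
Fix all messages up to time $K$. Together with the initial state, they determine the states through \eqref{eq:update}. By successive conditioning, their joint density is a product of Laplace densities centered at these states and at the attack signals.

Pass to an adjacent initial state while keeping the messages fixed. The retained values do not change. So only one agent $i$ has different states, and the difference at time $k$ is at most $a_i^k\delta\le2^{-k}\delta$. Moving the center of a $\Lap(b)$ density by $t$ changes its logarithm by at most $|t|/b$. The logarithm of the joint density therefore changes by at most
\[
\sum_{k\ge0}\frac{2^{-k}\delta+\phi\,d^{\rm out}_{\max}\,\bar\delta\lambda^k}{cq^k}=\varepsilon .
\]
This proves the privacy inequality on the algebra of events that involve finitely many times. The monotone class theorem extends it to all Borel sets.
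\end{proof}

The first hypothesis is needed: the messages of an agent without in-neighbors converge to its initial state.

\section{Example}
A small case shows what $W$ records and the range misses. Take the path $1\to2\to3$ with $f=0$, so that $N=3$ and $a=1/2$. Without noise, one step takes the states $(0,1,1)$ to $(0,\frac12,1)$. The range stays equal to $1$, but $g_3$ falls from $1$ to $\frac12$. Thus $W=g_2+\frac12g_3$ falls from $\frac32$ to $\frac54$. The decrease equals the amount $a^{N-1}D=\frac14$ guaranteed in the proof of Lemma~\ref{lem:contract}.

\section{Conclusions}
On a $(2f+1)$-robust digraph with at most $f$ faulty agents, mean square consensus for DP-MSR follows from the single inequality \eqref{eq:gap}, summed with geometric weights. Validity in expectation fails whenever $f\ge1$, but \eqref{eq:path} and \eqref{eq:bias} limit how far any attack can move the agents. We have not tried to optimize the rate $\rho$ or the constant in \eqref{eq:bias}.

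\end{document}
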